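# Amplitude Gains via Scaled Relative Graphs: The Exact Worst Case for Margins up to the Sector Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Scaled Relative Graphs* (SRGs) certify $L_2$-gains of Lur'e systems, whereas amplitude-dependent analysis needs a bound on the peak of the output. We study how large this peak can be when only the SRG margin and the order of the linear block are known. Normalize the loop so that the memoryless nonlinearity has gain at most one and the stable linear block, of order $n$, has $H_\infty$-norm at most $\rho<1$. For $\rho\ge 1/3$, which means that the margin does not exceed the sector width, we prove that the worst-case peak-to-peak gain is exactly
$$\frac{(1+\rho)^n}{(1-\rho)^{n+1}}-1 .$$
The upper bound covers multivariable loops and time-varying nonlinearities, and involves neither the pole locations nor the smoothness of the input. It is approached by scalar loops with a static odd nonlinearity. In the same range of $\rho$, the formula also gives the worst-case incremental peak gain for 1-Lipschitz nonlinearities. For $\rho<1/3$ it remains a lower bound, and we prove an upper bound whose exponential rate in $n$ matches it asymptotically as $\rho\to0$.

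## I. Introduction

The Bode diagram of a *Linear Time-Invariant* (LTI) system constrains amplitudes as well as energies. If $G$ is stable and has order $n$, then
$$\|Gu\|_\infty\le(2n+1)\,\|G\|_{H_\infty}\|u\|_\infty , \tag{1}$$
wherever its poles are located. This is the inequality of Boyd and Doyle [2]; see [3] for continuous time. It shows that an LTI design based on $L_2$-gains loses at most a factor $2n+1$ when judged by peaks.

For *Nonlinear* (NL) systems, the *Scaled Relative Graph* (SRG) [4], [5] turns a graphical margin into an $L_2$-gain. Krebbekx, Tóth, Das and Chaffey [1] used it to construct amplitude-dependent Bode diagrams for Lur'e systems. Their central step is a bound on the output amplitude, obtained from the $L_2$-gains of the system and of its derivative map. That bound depends on the harmonic energy of the input, a product of the $L_2$-norms of $u$ and $u'$. It is therefore unavailable for a square wave, or for a disturbance of which only the amplitude is known. This raises the question of what an SRG margin implies about amplitudes when no derivative is available.

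In this paper, we derive the NL counterpart of (1). For normalized loop gain $1/3\le\rho<1$, the worst-case amplitude gain over all sector-bounded Lur'e systems of order $n$ is
$$\Gamma^\star(n,\rho):=\frac{K^n}{1-\rho}-1,\qquad K:=\frac{1+\rho}{1-\rho}. \tag{2}$$
Independence of the pole locations thus survives, but the linear growth in (1) becomes exponential. The upper bound comes from $n$ nested Lyapunov functions, each with its own decay rate. For $\rho<1/3$ and $n\ge2$ we do not determine the exact value. There, (2) is still a lower bound, and it becomes an upper bound when the exponent $n$ is multiplied by $1+\sqrt2\rho/(1-\rho)$.

That the circle criterion implies bounded outputs goes back to Sandberg [6] and Zames [7]. Exponential weighting, as used there, also underlies the invariant ellipsoids of [8] and the integral quadratic constraint analysis of [9]. These methods use a single decay rate, and such bounds can be arbitrarily conservative even for LTI systems [10]. Each of our Lyapunov functions is of this classical type; the new step is the way they are coupled. Recent work treats amplitudes for periodic inputs [11] and frequency-dependent $L_2$-gains of multivariable systems [12]. To our knowledge, the worst case for a given order and margin has not been determined in the literature.

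Section II fixes notation. Section III proves the upper bounds. Section IV constructs extremal systems, states the main result and expresses it through SRGs. Section V gives examples, and Section VI concludes.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $x_+=\max\{x,0\}$. The closed disk with diameter $[c,d]\subset\mathbb R$ is $D_{[c,d]}$.

### A. Signals

Signals are vector-valued, vanish for $t<0$, and are considered on a horizon $[0,T]$. None of our constants depends on $T$. The essential supremum of $|u(t)|$ is $\|u\|_\infty$. A periodic signal is *odd periodic* if a shift by half a period changes its sign.

### B. Systems

An LTI block is a proper real-rational transfer matrix $G$ with zero initial state. Its *order* is its McMillan degree. Its feedthrough is $\mathsf D$, and $g$ is the impulse response of $G-\mathsf D$. We consider the Lur'e system
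$$y=Ge,\qquad e(t)=u(t)-\phi(t,y(t)). \tag{3}$$
Our upper bounds hold for every solution with $e\in L_2[0,T]$, so well-posedness need not be assumed.

**Condition 1.** $G$ is stable, has order at most $n$, and $\|G\|_{H_\infty}\le\rho$ with $0<\rho<1$. Moreover, $|\phi(t,y)|\le|y|$ for all $t,y$.

The dimensions of $e$ and $y$ are arbitrary. We use two standard facts about a stable $G$ of order $n$ with $\|G\|_{H_\infty}\le\rho$.

First, by the bounded real lemma [13], $G$ has an $n$-dimensional realization such that, for all complex $x,e$,
$$\rho^2|e|^2-2\operatorname{Re}x^*(\mathsf Ax+\mathsf Be)\ge|\mathsf Cx+\mathsf De|^2 . \tag{4}$$

Second, the Schmidt expansion of the Hankel operator [3] reads
$$g(t+s)=\sum_{i=1}^n\sigma_i f_i(t)h_i(s)^\top,\qquad t,s\ge0 . \tag{5}$$
Here $f_i,h_i$ have unit norm in $L_2[0,\infty)$, and the Hankel singular values satisfy $0<\sigma_i\le\rho$.

### C. Scaled Relative Graphs

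The *Scaled Graph* $\mathrm{SG}(R)$ of an operator on $L_2$ consists of the points $(\|Ru\|/\|u\|)e^{\pm j\angle(u,Ru)}$ with $u\neq0$, where norms and angles are those of $L_2$. For LTI systems it equals the SRG. If $G$ is scalar and stable, the closure of $\mathrm{SG}(G)$ contains the Nyquist diagram. A scalar nonlinearity in the sector $[c,d]$ has its scaled graph in $D_{[c,d]}$. See [5] for these facts.

## III. Bounding the Amplitude

### A. Worst-Case Amplitude Gains

**Definition 1.** $\Gamma(n,\rho)$ is the least constant such that $\|y\|_\infty\le\Gamma(n,\rho)\|u\|_\infty$ for all solutions of all systems satisfying Condition 1. Likewise, $\Gamma_\Delta(n,\rho)$ is the least constant such that $\|y_1-y_2\|_\infty\le\Gamma_\Delta(n,\rho)\|u_1-u_2\|_\infty$ for all pairs of solutions of those systems in which $\phi(t,\cdot)$ is also 1-Lipschitz.

A solution satisfies
$$y=Ge,\qquad |e(t)|\le\bar u+|y(t)|\quad\text{a.e.}, \tag{6}$$
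with $\bar u=\|u\|_\infty$. In the Lipschitz case, the difference of two solutions satisfies (6) with $\bar u=\|u_1-u_2\|_\infty$. This section uses only (6), so it bounds both gains. Since the bounds increase with $n$, we may assume that $G$ has order exactly $n$.

### B. A Cascade of First-Order Sections

We first split $G$ into lossless sections, ordered from fast to slow. This is a state-space form of the classical lossless embedding [13] followed by Blaschke–Potapov factorization. Let
$$0<T_1\le\dots\le T_n$$
be the numbers $-1/\operatorname{Re}p$, where $p$ runs through the poles of $G$ with multiplicity.

**Lemma 1.** If $y=Ge$, there are signals $w_0,\dots,w_n$ with the following properties. Each $z_i:=|w_i-w_{i-1}|$ is absolutely continuous with $z_i(0)=0$, and almost everywhere
$$|w_0|=\rho|e|,\qquad |y|\le|w_n|,\qquad \frac{T_i}{2}\frac{d}{dt}z_i^2=|w_{i-1}|^2-|w_i|^2 . \tag{7}$$

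*Proof.* A complex unitary change of coordinates preserves (4). By Schur's theorem, we may therefore take $\mathsf A$ lower triangular with $\operatorname{Re}\mathsf A_{ii}=-1/T_i$. The left side of (4) is a nonnegative Hermitian form, so
$$\rho^2|e|^2-2\operatorname{Re}x^*(\mathsf Ax+\mathsf Be)=\Big|L_0e+\sum_{i=1}^nL_ix_i\Big|^2 \tag{8}$$
for a matrix $L_0$ and vectors $L_1,\dots,L_n$. Setting $x=0$ gives $|L_0e|=\rho|e|$. Setting $e=0$ and taking $x$ to be a coordinate vector gives $|L_i|^2=2/T_i$.

Along the trajectory, define $w_k=L_0e+\sum_{i\le k}L_ix_i$. Then $z_i^2=2|x_i|^2/T_i$, and $|y|\le|w_n|$ by (4). The derivatives of $x_1,\dots,x_k$ do not involve the later coordinates. Evaluating (8) at $(x_1,\dots,x_k,0,\dots,0)$ therefore yields
$$|w_k|^2=\rho^2|e|^2-\frac{d}{dt}\sum_{i\le k}|x_i|^2 .$$
Subtracting consecutive identities completes the proof. ∎

### C. Nested Lyapunov Functions

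The first $k$ sections see the slower ones as an additional input. By (6) and (7),
$$|w_0|\le\rho\,(a_k+|w_k|),\qquad a_k(t):=\bar u+\sum_{i>k}z_i(t). \tag{9}$$

For $1\le k\le n$, let $\mu_k\in(0,1/T_k)$ solve
$$\prod_{i=1}^k\frac{1-\mu_kT_i}{1+\mu_kT_i}=\rho .$$
There is exactly one solution, because the product decreases strictly from $1$ to $0$ on this interval. For $i\le k$, put
$$\Pi_{ik}=\prod_{l=1}^i\frac{1-\mu_kT_l}{1+\mu_kT_l},\qquad p_{ik}=\frac{\Pi_{i-1,k}-\Pi_{ik}}{1-\rho},\qquad V_k=\sum_{i=1}^kp_{ik}z_i^2 .$$
Since $\Pi_{0k}=1$ and $\Pi_{kk}=\rho$, the weights $p_{1k},\dots,p_{kk}$ are positive and sum to one. Direct computation gives
$$(1-\rho)\,p_{ik}=\frac{2\mu_kT_i\,\Pi_{i-1,k}}{1+\mu_kT_i}=\mu_kT_i\,(\Pi_{i-1,k}+\Pi_{ik}). \tag{10}$$

**Lemma 2.** If (6) holds, then almost everywhere
$$\dot V_k\le\mu_k\big((K-1)^2a_k^2-V_k\big). \tag{11}$$

*Proof.* Combining (7) with $z_i^2\le2|w_{i-1}|^2+2|w_i|^2$ gives
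$$\frac{T_i}{2}\Big(\frac{d}{dt}+\mu_k\Big)z_i^2\le(1+\mu_kT_i)|w_{i-1}|^2-(1-\mu_kT_i)|w_i|^2 .$$
Multiply by $\Pi_{i-1,k}/(1+\mu_kT_i)$ and sum over $i\le k$. The right side telescopes, and (10) yields
$$\frac{1-\rho}{4\mu_k}\big(\dot V_k+\mu_kV_k\big)\le|w_0|^2-\rho|w_k|^2 .$$
By (9) and convexity of the square,
$$|w_0|^2\le\rho^2\Big(\frac{a_k^2}{1-\rho}+\frac{|w_k|^2}{\rho}\Big).$$
Now (11) follows from $K-1=2\rho/(1-\rho)$. ∎

### D. An Invariant Region

Define the levels
$$\zeta_k=(K-1)K^{n-k},\qquad\text{so that}\qquad 1+\sum_{l>k}\zeta_l=K^{n-k}. \tag{12}$$
We will show that, for $\bar u<1$, the trajectory never leaves the region where $V_l\le\zeta_l^2$ for all $l$. In this region a single $z_l$ may exceed $\zeta_l$. The next lemma shows that any such excess is offset by deficits in faster sections.

**Lemma 3.** Let $\rho\ge1/3$ or $n\le1$. Suppose that $z_1,\dots,z_n\ge0$ satisfy $V_l\le\zeta_l^2$ for all $l$. If $k=0$, or if $k\ge1$ and $V_k=\zeta_k^2$, then
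$$\sum_{l>k}z_l\le\sum_{l>k}\zeta_l .$$

*Proof.* The case $n\le1$ is immediate, since $V_1=z_1^2$. Let $\rho\ge1/3$, so that $K\ge2$. Fix $l>k$.

We first remove the sections $i\le k$ from the $l$-th constraint. Suppose $k\ge1$. Since $\Pi_{kl}\ge\rho=\Pi_{kk}$, we have $\mu_l\le\mu_k$. Hence $\rho\le\Pi_{ik}\le\Pi_{il}\le1$ for $i\le k$. With $\theta=\mu_l/\mu_k$, equation (10) gives
$$\theta p_{ik}\le p_{il}\le\theta p_{ik}/\rho,\qquad i\le k .$$
Using $V_k=\zeta_k^2$ and $\rho K^2\ge1$, we obtain
$$\sum_{i\le k}p_{il}z_i^2\ \ge\ \theta\zeta_k^2\ \ge\ \rho\,\zeta_k^2\sum_{i\le k}p_{il}\ \ge\ \zeta_l^2\sum_{i\le k}p_{il}.$$
Subtracting this from $V_l\le\zeta_l^2$ gives
$$\sum_{k<i\le l}p_{il}\,(z_i^2-\zeta_l^2)\le0 . \tag{13}$$
For $k=0$, (13) is the hypothesis itself.

Next we bound the excess of $z_l$. Let $N_l$ be the number of indices $i$ with $k<i<l$ and $z_i<\zeta_l$. By (10) and $T_i\le T_l$, we have $p_{il}/p_{ll}\le1/\rho\le3$. Thus (13) implies
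$$z_l^2\le(1+3N_l)\,\zeta_l^2\le(1+N_l)^2\zeta_l^2,$$
where the last step uses that $N_l$ is an integer. Consequently,
$$\sum_{l>k}(z_l-\zeta_l)_+\le\sum_{l>k}N_l\zeta_l=\sum_{i>k}\ \sum_{l>i:\ \zeta_l>z_i}\zeta_l .$$
If an inner sum is nonempty, it runs over $l=i+1,\dots,q$ for some $q$ with $\zeta_q>z_i$. Since $K\ge2$, each term satisfies $\zeta_l\le\zeta_{l-1}-\zeta_l$. The inner sum is therefore at most $\zeta_i-\zeta_q\le(\zeta_i-z_i)_+$. We conclude that
$$\sum_{l>k}(z_l-\zeta_l)_+\le\sum_{i>k}(\zeta_i-z_i)_+,$$
which is the claim. ∎

**Proposition 1.** Let $G$ satisfy Condition 1, with $\rho\ge1/3$ or $n\le1$. Then (6) implies $\|y\|_\infty\le\Gamma^\star(n,\rho)\,\bar u$.

*Proof.* As (6) is homogeneous, it suffices to prove $\|y\|_\infty\le\Gamma^\star$ when $\bar u<1$.

All $V_l$ start at zero. Suppose that $t_*>0$ is the first time at which $V_k=\zeta_k^2$ for some $k$. Lemma 3 and (12) give $(K-1)a_k(t_*)<\zeta_k$. The right side of (11) is continuous in time and negative at $t_*$. Hence $V_k$ is strictly decreasing just before $t_*$, contradicting $V_k(t)<V_k(t_*)$ for $t<t_*$.

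Lemma 3 with $k=0$ therefore applies at all times and gives $\sum_iz_i\le K^n-1$. By (6) and (7),
$$|y|\le|w_0|+\sum_iz_i\le\rho(1+|y|)+K^n-1 .$$
This rearranges to $1+|y|\le K^n/(1-\rho)$. ∎

### E. A Bound from Hankel Singular Values

A different argument covers every $\rho<1$. It depends on the order only through $\nu:=\sum_i\sigma_i$, so weakly coupled states contribute little.

**Proposition 2.** Let $G$ satisfy Condition 1. Then (6) implies
$$\|y\|_\infty\le\left[\frac{1}{1-\rho}\exp\Big(2\nu+\frac{2\sqrt2\,\rho\,\nu}{1-\rho}\Big)-1\right]\bar u . \tag{14}$$

*Proof.* By homogeneity, take $\bar u=1$. For $\lambda>0$, define
$$G_\lambda(s)=G(s+\lambda),\qquad g_\lambda(t)=te^{-\lambda t}g(t),\qquad [v]_\lambda^2=\sup_{t\le T}\int_0^\infty\lambda e^{-\lambda s}|v(t-s)|^2ds .$$
We have $e^{\lambda t/2}G_\lambda v=G_{\lambda/2}(e^{\lambda t/2}v)$, and $G_{\lambda/2}$ is causal with $L_2$-gain at most $\rho$. Hence $[G_\lambda v]_\lambda\le\rho[v]_\lambda$.

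The impulse response of $G-G_\lambda$ is $\int_0^\lambda g_\mu\,d\mu$. Therefore
$$|e|\le1+|y|\le\alpha(\lambda)+|G_\lambda e|,\qquad\alpha(\lambda):=1+\int_0^\lambda\|g_\mu*e\|_\infty\,d\mu . \tag{15}$$
It follows that $[e]_\lambda\le\alpha(\lambda)/(1-\rho)$ and $[G_\lambda e]_\lambda\le\rho\,\alpha(\lambda)/(1-\rho)$. Inserting (15) into $g_\lambda*e$ and applying Cauchy–Schwarz gives
$$\frac{\alpha'(\lambda)}{\alpha(\lambda)}\le\int_0^\infty|g_\lambda|\,dt+\frac{\rho}{1-\rho}\,\beta(\lambda),\qquad\beta(\lambda)^2:=\frac1\lambda\int_0^\infty t^2e^{-\lambda t}|g(t)|^2dt . \tag{16}$$

We integrate (16) over $\lambda>0$. The first term contributes $\int_0^\infty|g|\,dt$, which is at most $2\nu$ by (5) with $s=t$, as in [2], [3].

For the second term, let $F_i(\lambda)=\int_0^\infty\sqrt t\,e^{-\lambda t}|f_i(t)|^2dt$, and define $H_i$ from $h_i$ in the same way. Since $\int_0^t\sqrt{s(t-s)}\,ds=\pi t^2/8$, equation (5) and Minkowski's inequality give
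$$\frac\pi8\lambda\beta(\lambda)^2=\int_0^\infty\!\!\int_0^\infty\sqrt{ts}\,e^{-\lambda(t+s)}|g(t+s)|^2\,dt\,ds\le\Big(\sum_i\sigma_i\sqrt{F_iH_i}\Big)^2 .$$
Both $\lambda^{-1/2}F_i$ and $\lambda^{-1/2}H_i$ have integral $\sqrt\pi$. Cauchy–Schwarz now yields $\int_0^\infty\beta\,d\lambda\le2\sqrt2\,\nu$.

Thus $\alpha(\infty)$ is at most the exponential in (14). As $\lambda\to\infty$, we have $G_\lambda e\to\mathsf De$ pointwise, and $|\mathsf De|\le\rho(1+|y|)$. Hence (15) gives $1+|y|\le\alpha(\infty)/(1-\rho)$. ∎

## IV. Exact Gains from SRG Margins

### A. Extremal Systems

We use all-pass plants with widely separated real poles, the standard source of near-equality in (1). The input charges the modes one at a time, starting with the slowest. Each charged mode acts as a constant offset on the faster ones.

**Proposition 3.** Let $n\ge0$, $0<\rho<1$ and $\varepsilon>0$. For each of the following statements, there is a scalar plant
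$$G(s)=\rho\prod_{i=1}^n\frac{\omega_i-s}{\omega_i+s},\qquad\omega_i>0, \tag{17}$$
for which it holds.

1. With a static odd $\phi$ that satisfies $|\phi(y)|\le|y|$ and has Lipschitz constant less than $1/\rho$, the amplitude gain exceeds $\Gamma^\star(n,\rho)-\varepsilon$.
2. With $\phi(y)=\sin y$, the incremental amplitude gain exceeds $\Gamma^\star(n,\rho)-\varepsilon$.

*Proof.* For part 1), put $\eta_k=K^k/(1-\rho)-1$, so that $\eta_n=\Gamma^\star$. Let $\phi$ be the odd piecewise linear function that interpolates
$$\phi(0)=0,\qquad\phi(\eta_k)=-(-1)^k\eta_k,\quad k=0,\dots,n,$$
and is constant beyond $\eta_n$. Then $|\phi(y)|\le|y|$. Since $\eta_k>K\eta_{k-1}$, its nonzero slopes have modulus $1$ or
$$\frac{\eta_k+\eta_{k-1}}{\eta_k-\eta_{k-1}}<\frac{K+1}{K-1}=\frac1\rho .$$

Consider the loops
$$\Sigma_k:\quad y=K^k-1+G^{(k)}e,\quad e=u-\phi(y),\qquad G^{(k)}(s)=(-1)^k\rho\prod_{i>k}\frac{\omega_i-s}{\omega_i+s},$$
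so that $\Sigma_0$ is (3). Inputs will be right-continuous and piecewise constant, with values $\pm1$. By the slope bound, the algebraic loop is a contraction, and $\Sigma_k$ is a globally Lipschitz differential equation.

For the constant input $u=(-1)^k$, the loop $\Sigma_k$ has an equilibrium with
$$y=\eta_k,\qquad e=(-1)^k(1+\eta_k).$$
By the small-gain theorem, the deviation of $e$ from this value lies in $L_2$ for every initial state. The equilibrium is therefore globally attractive.

We prove the following claim by downward induction on $k$: there are $\omega_{k+1},\dots,\omega_n>0$ such that, from every initial state of $\Sigma_k$, some input drives $y$ above $\eta_n-\varepsilon$. For $k=n$ the loop is static, and $u=(-1)^n$ gives $y=\eta_n$.

Assume the claim for $k\ge1$. We have
$$G^{(k-1)}=\Big(1-\frac{2\omega_k}{s+\omega_k}\Big)G^{(k)}.$$
Hence $\Sigma_{k-1}$ is obtained from $\Sigma_k$ by replacing the offset $K^k-1$ with $K^{k-1}-1+\xi$, where
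$$\dot\xi=-\omega_k\big(\xi+2G^{(k)}e\big).$$
At the equilibrium of $\Sigma_{k-1}$, we have $\xi=2\rho(1+\eta_{k-1})=K^k-K^{k-1}$, so the offset equals $K^k-1$. The equilibrium state $x_*$ of $G^{(k)}$ does not depend on $\omega_k$.

Take the input that the induction hypothesis provides for $x_*$. Applied at this equilibrium, it drives $y$ above $\eta_n-\varepsilon$ when $\omega_k=0$. By continuous dependence, it does so for a sufficiently small $\omega_k>0$, and from all nearby states. Every initial state can first be brought into this neighborhood by holding $u=(-1)^{k-1}$. This proves the claim, and $k=0$ with zero initial state gives part 1).

For part 2), repeat the argument with the feedback law $e=u+uy$. For $u=\pm1$, this law is 1-Lipschitz in $y$ and has the same equilibria. We obtain a plant (17) and a piecewise constant $v:[0,T]\to\{\pm1\}$ such that the solution of $y_0=G(v+vy_0)$ has $\|y_0\|_\infty>\Gamma^\star-\varepsilon$.

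Let $y_1=\pi(1+v)/2$ and $u_1=G^{-1}y_1$. This input is bounded on $[0,T]$ because $G^{-1}$ is proper. Since $\sin y_1=0$, it produces the output $y_1$ in (3). The input $u_1+\gamma v$ produces $y_1+\gamma y_\gamma$, where
$$y_\gamma=G\big(v+v\sin(\gamma y_\gamma)/\gamma\big).$$
As $\gamma\to0$, continuous dependence gives $y_\gamma\to y_0$ uniformly on $[0,T]$. ∎

### B. Main Result for Lur'e Systems

**Theorem 1.** Let $n\ge0$, $0<\rho<1$ and $K=(1+\rho)/(1-\rho)$.

1. If $\rho\ge1/3$ or $n\le1$, then
$$\Gamma(n,\rho)=\Gamma_\Delta(n,\rho)=\frac{(1+\rho)^n}{(1-\rho)^{n+1}}-1 .$$
2. For all $n$ and $\rho$, both gains lie between
$$\frac{K^n}{1-\rho}-1\qquad\text{and}\qquad\frac{K^{\,n(1+\sqrt2\rho/(1-\rho))}}{1-\rho}-1 .$$

Both statements remain true if the systems in Definition 1 are restricted to scalar loops with static, odd, Lipschitz nonlinearities.

*Proof.* Proposition 3 gives all lower bounds. Proposition 1 gives the upper bound in 1). The upper bound in 2) follows from Proposition 2, because $2\nu\le2n\rho\le n\log K$. ∎

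Part 2) also determines the gain in the small-$\rho$ limit. For fixed $n$, it gives $\Gamma(n,\rho)=(2n+1)\rho+O(\rho^2)$, which recovers (1). If instead $\rho\to0$ and $n\rho\to\nu$, then $\Gamma(n,\rho)\to e^{2\nu}-1$, whereas the LTI bound tends to $2\nu$.

### C. Gain Computation using SRGs

We now return to scalar loops that are not normalized. For a sector $[c,d]$ with $c<d$, put $m=(c+d)/2$ and $\delta=(d-c)/2$. The SRG separation condition used in [1] is
$$\operatorname{dist}\big(\mathrm{SG}(G)^{-1},-\tau D_{[c,d]}\big)\ge r_\tau>0\qquad\text{for all }\tau\in[0,1]. \tag{18}$$
We call $r=r_1$ the margin. It certifies an $L_2$-gain of at most $1/r$.

**Corollary 1.** Let $G$ be scalar and stable, of order at most $n$, and let $\phi(t,\cdot)$ lie in the sector $[c,d]$. Suppose that (18) holds with $r\le d-c$. Then $\|y\|_\infty\le\Lambda\|u\|_\infty$, where
$$\Lambda=\Big(\frac1r+\frac2{d-c}\Big)\Big(1+\frac{d-c}{r}\Big)^n-\frac2{d-c}. \tag{19}$$
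If $c\le0\le d$, no smaller constant is valid for all such systems.

*Proof.* By (18), $1+\tau mG(j\omega)\neq0$ for all $\tau\in[0,1]$ and $\omega\in[0,\infty]$. By the Nyquist criterion, $\hat G=\delta G/(1+mG)$ is proper and stable. At $\tau=1$, (18) gives $|G(j\omega)^{-1}+m|\ge\delta+r$, so that
$$\|\hat G\|_{H_\infty}\le\rho:=\frac{\delta}{\delta+r},\qquad\rho\ge\frac13 .$$
The signal $\hat y=\delta y$ solves the Lur'e system with plant $\hat G$ and nonlinearity $\hat\phi(t,\hat y)=\phi(t,y)-my$. This system satisfies Condition 1, and $\Gamma^\star(n,\rho)/\delta=\Lambda$.

For sharpness, take $\hat G,\hat\phi$ from part 1) of Proposition 3 and invert the transformation. If $c\le0\le d$, then $|m|\le\delta$, so $G=\hat G/(\delta-m\hat G)$ is stable. Since $\hat G/\rho$ is all-pass, $\|e+mGe\|=(\delta+r)\|Ge\|$ for all $e\in L_2$. Thus $\mathrm{SG}(G)^{-1}$ lies on the circle of radius $\delta+r$ about $-m$. As $\tau D_{[c,d]}\subseteq D_{[c,d]}$, condition (18) holds. ∎

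The next result replaces the harmonic energy in [1] by the input amplitude. It needs the sector bound only on the range that the output visits.

**Corollary 2.** Let $G$ be as in Corollary 1 and strictly proper. Let $\phi$ be static and continuous, and lie in the sector $[c,d]$ for $|y|\le A$. Suppose that (18) holds with $r\le d-c$, and that $\Lambda\|u\|_\infty<A$. Then every solution satisfies $|y(t)|<A$ for all $t$.

If, in addition, $u$ is odd periodic with frequency $\omega$ and $y$ converges to an odd periodic $\tilde y$ of that frequency, then the root-mean-square values satisfy
$$\|\tilde y\|_{\rm RMS}\le\frac{\|u\|_{\rm RMS}}{r_{\omega,A}},\qquad r_{\omega,A}:=\inf_{k\text{ odd}}|G(jk\omega)^{-1}+m|-\delta .$$

*Proof.* The output is continuous and starts at zero. If $|y|$ first reached $A$ at time $T$, Corollary 1 on $[0,T]$ would give $|y(T)|\le\Lambda\|u\|_\infty<A$, a contradiction.

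The second statement follows as in [1, Lemma 2]. The signal $\tilde y$ is the periodic response of $G/(1+mG)$ to $u-\phi(\tilde y)+m\tilde y$, and it has only odd harmonics. Parseval's identity gives
$$(r_{\omega,A}+\delta)\|\tilde y\|_{\rm RMS}\le\|u\|_{\rm RMS}+\delta\|\tilde y\|_{\rm RMS}. \qquad ∎$$

## V. Example

Take the sector $[-1,1]$ and margin $r=1$, so that $\rho=1/2$ and $K=3$. The certified $L_2$-gain is $1$. If $\phi$ is a constant gain in the sector, the closed loop is LTI and (1) applies. The table compares that bound with Theorem 1.

| Order $n$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Bound for constant gains, $2n+1$ | 3 | 5 | 7 | 11 | 21 |
| Exact NL worst case, $2\cdot3^n-1$ | 5 | 17 | 53 | 485 | 118097 |

The last row is approached with the static nonlinearity through $(1,-1)$, $(5,5)$, $(17,-17),\dots$ and an input of amplitude one that changes sign $n$ times. The same values are approached incrementally with $\phi=\sin$, the nonlinearity of the phase-locked loop example in [1]. These are worst cases over all plants of the given order, and a particular plant may do much better.

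For a local result, take $\phi(y)=\pm y^3$, which satisfies no global sector bound. Let $G$ be any stable, strictly proper plant of order at most three with $\|G\|_{H_\infty}\le1$. With $A=1/\sqrt3$, Corollary 2 applies with $[c,d]=[-1/3,1/3]$, $r=2/3$ and $\Lambda=33$. Every input with $\|u\|_\infty\le0.017$ therefore keeps $|y|<1/\sqrt3$, however stiff or lightly damped the plant is.

## VI. Conclusion

An SRG margin and the order of the linear block together bound the amplitude gain of a sector-bounded Lur'e system, independently of its time scales. For normalized loop gains $1/3\le\rho<1$ we have found the exact worst case, in which each state contributes a factor $(1+\rho)/(1-\rho)$. In this range, the result allows NL Bode diagrams to be indexed by the input amplitude itself.

For $\rho<1/3$ and $n\ge2$, our upper and lower bounds do not coincide. The restriction enters only through Lemma 3, and we conjecture that (2) is exact for every $\rho\in(0,1)$.
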